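# Relayed Crowd Vetting: Faster Detection of Malicious Robots with Polynomial-Size Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ robots on a graph with $n$ sites. An unknown set of $L$ legitimate robots perform lazy random walks and receive independent, bounded trust observations of quality $\varepsilon$ about the robots they meet. An adversary who sees the entire past controls the others. Dynamic Crowd Vetting identifies the legitimate set, but its running time is at least of the order of the meeting time, however large the team. We give an algorithm that tolerates any number of malicious robots and succeeds with probability $1-\delta/N$ in time

$$O\Big(h^2\log\frac N\delta\,\Big(T_{\rm mix}+\frac{T_{\rm hit}+n/\varepsilon^2}{L^{h/(h+1)}}\Big)\Big),$$

where $1\le h\le\log_2L$ is the number of hops that a report travels. Messages contain $O(N^h)$ numbers and no cryptography is used, but local computation is exponential. With $h=1$ and a suitable round length, the algorithm is never slower than Dynamic Crowd Vetting by more than a constant factor. On regular expanders and tori of fixed dimension we prove two optimality statements, both up to logarithmic factors. For constant $\varepsilon$, the bound is optimal among $h$-hop algorithms. For $h=\lfloor\log_2L\rfloor$ and $\varepsilon\le1/4$, it is optimal among all algorithms with the same motion. Under the planted clique conjecture, polynomial computation cannot achieve the bound for all parameters.

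## I. Introduction

A team of robots can coordinate safely only if its members know whom to trust. Physical measurements, called *trust observations*, give noisy evidence about a nearby robot. Crowd Vetting [2] reduces the number of observations needed in a static network by combining the opinions of trusted neighbors.

Cavorsi, Mallmann-Trenn, Saldaña and Gil [1] extended this approach to robots that walk randomly among sites. Their Dynamic Crowd Vetting (DCV) algorithm has detection time

$$O\Big(\varepsilon^{-2}\min\Big\{T_{\rm hit}\log\frac{N}{\delta L},\ T_{\rm meet}\log\frac N\delta\Big\}\Big). \tag{1}$$

This is [1, Theorem 2], with the dependence on $\varepsilon$ read from its parameters. We know of no published improvement. Related work on learning trust [3], [4] concerns fixed networks, where the same neighbor is observed repeatedly.

The bound (1) does not decrease when the team is scaled up, because DCV waits until each robot has met most legitimate robots many times. Without an adversary, information can spread much faster than this [8]. With an adversary, a shorter window creates a difficulty. A robot meets only a small part of the legitimate team, usually briefly, while every malicious robot may visit it. It therefore cannot vet its messengers one at a time.

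Known methods for untrusted reports do not resolve this difficulty. Corruption detection [5], [6] uses a central observer and an honest majority. Adversarial crowdsourcing [7] allows an honest minority, but collects all reports centrally and recovers the answer approximately. Reliable communication in dynamic networks without cryptography [10] requires cuts larger than twice the number of faults.

The main contribution of this paper is *Relayed Crowd Vetting* (RCV). A robot compares two hypotheses about the whole team using only messengers that both hypotheses call legitimate. At first there are too many hypotheses for these comparisons to decide, so the robot shrinks its list in stages, with fresh observations in each. On regular expanders with $L\le n$, this improves (1) by a factor of about $\sqrt L$ when robots share only first-hand observations. For any fixed $\gamma>0$, polynomial-size messages give a factor of about $L^{1-\gamma}$. We also prove lower bounds.

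Several ingredients come from earlier work. Recording a message's route is standard in Byzantine communication [9], [10]. Choosing among untrusted candidates with one's own observations appears in [7]. Our comparisons resemble Scheffé tournaments [11], and naming a candidate by a few members resembles sample compression [12]. Lemma 5 is a second-moment relative of the moving-target bound of [13].

## II. Problem Formulation

The team $\mathcal R=\{1,\dots,N\}$ consists of a legitimate set $\mathcal L$ of size $L\ge2$ and a malicious set $\mathcal R\setminus\mathcal L$. The environment is a connected undirected graph on a set $\mathcal V$ of $n\ge2$ sites. Two robots *meet* once for each time-step in which they occupy the same site. They then observe each other and may exchange messages. A receiver knows the immediate sender of a message, but cannot authenticate relayed content.

### A. Background

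*1) Trust observations.* If $u\in\mathcal L$ meets $j$ at time $t$, it obtains $\alpha_{u,j}(t)\in[0,1]$. These variables are independent of each other and of the walks. For some $\varepsilon\in(0,1/2]$,

$$\mathbb E\,\alpha_{u,j}(t)\ge\tfrac12+\varepsilon\quad(j\in\mathcal L),\qquad \mathbb E\,\alpha_{u,j}(t)\le\tfrac12-\varepsilon\quad(j\notin\mathcal L). \tag{2}$$

The range $[0,1]$ is the one assumed in [2], whose concentration bound is used in [1].

*2) The adversary.* The adversary chooses the positions and messages of all malicious robots. It knows the entire past, but not future randomness. Positions at time $t$ are chosen before the observations at time $t$ are drawn.

*3) Random walks on graphs.* Legitimate robots perform independent lazy simple random walks from arbitrary starting sites. The transition matrix is $P$ and its stationary distribution is $\pi$. We write $T_{\rm hit}$ and $T_{\rm meet}$ for the worst-case expected hitting and meeting times, and $T_{\rm mix}$ for the mixing time at total variation distance $1/4$. We use the standard bound $T_{\rm mix}=O(T_{\rm hit})$ [14, Ch. 10].

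### B. Problem Statement

**Problem 1.** Given $\delta\in(0,1/2]$, find an algorithm and a small $T$ such that, with probability at least $1-\delta/N$, every legitimate robot outputs the indicator vector of $\mathcal L$ after $T$ steps. This must hold for all starting sites, adversaries and observation laws satisfying (2). The algorithm may not alter the walks.

As in [1], the robots share a clock, and parameters may depend on $N,L,\varepsilon,\delta$ and the graph. Throughout, $\Lambda=\ln(N/\delta)\ge\ln4$.

## III. Algorithms

### A. Relay Protocol

A *stage* consists of $h+1$ rounds of $\tau$ steps each, numbered $h,h-1,\dots,0$ in order of time. A *report* consists of a vector in $\mathbb R^N$ and a sequence of robots, called its *route*.

**Algorithm 1: Relay Protocol for robot $u$.** Start with no reports. In round $b$:

1. For each $j\ne u$, let $\beta^b_{u,j}$ be the sum of $\alpha_{u,j}(t)-1/2$ over this round's meetings with $j$. Set $\beta^b_{u,u}=0$.
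2. Send the reports held at the start of the round to every robot met, and to $u$ itself.
3. Accept a report from $v$ if its route ends in $v$ and has at most $h-b$ entries. Append $u$ to the route. Keep only the first report for each route.
4. End the round holding the accepted reports and a new report with vector $\beta^b_u$ and route $(u)$.

A message contains at most $2N^{h-1}$ vectors, and only one if $h=1$. Replacing each observation $\alpha$ by a Bernoulli$(\alpha)$ bit preserves (2), so $O(\log(\tau+1))$ bits per entry suffice.

At the end of a stage, a route with $b+1$ entries that starts at $u$ claims to carry $\beta_u^b$. Anything received from a malicious robot has that robot in its route from then on. Hence **a report whose route lies in $\mathcal L$ is genuine, and whether it arrives depends only on the legitimate trajectories.**

For sets $S,S'$ containing $i$, robot $i$ computes

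$$W(S,S')=\sum_{(u,b)}\ \sum_{j\in S'\setminus S}\beta^b_{u,j}. \tag{3}$$

The outer sum ranges over the pairs $(u,b)$ for which $i$ holds a report with route inside $S\cap S'$. Each pair is counted once, using the vector reported along the lexicographically first such route.

### B. Relayed Crowd Vetting Algorithm

Let $\lambda=\lceil L^{1/(h+1)}\rceil\ge2$.

**Algorithm 2: RCV for robot $i$.** Let $\mathcal F$ be the list of all sets that contain $i$ and have at most $\lambda^{h+1}$ members. For $a=h,h-1,\dots,0$:

1. Run one stage of Algorithm 1, and put $m=\lambda^{a+1}$.
2. Say that $S'$ *refutes* $S$ if $S'\neq S$, $|S'|\ge|S|$, and
$$W(S,S')\ge\frac\Lambda\varepsilon\min\{m,|S'\setminus S|\}.$$
A *survivor* is a member of $\mathcal F$ that no member of $\mathcal F$ refutes.
3. An *anchor* is any set $A\ni i$ with $|A|\le\lambda^a$. For each anchor, select one smallest survivor containing it, if there is one. Replace $\mathcal F$ by the selected sets.

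The last stage has only the anchor $\{i\}$, so at most one set remains. Output its indicator vector, or an arbitrary vector if none remains.

There are at most $N^k$ nonempty sets of at most $k$ robots. Therefore, whatever the adversary does, stage $a$ starts with

$$|\mathcal F|\le N^m. \tag{4}$$

## IV. Analysis

We first bound the detection time of RCV, and then show how far it can be improved.

### A. Relayed Crowd Vetting Algorithm

**Theorem 1.** *In the model of Section II, let $h$ be an integer with $1\le h\le\log_2L$. For any number of malicious robots, there is a round length $\tau$ for which RCV solves Problem 1 in time*

$$O\Big(h^2\Lambda\Big(T_{\rm mix}+\frac{T_{\rm hit}+n/\varepsilon^2}{L^{h/(h+1)}}\Big)\Big). \tag{5}$$

*For $h=1$, there is also a round length for which the time is*

$$O\Big(\min\Big\{T_{\rm hit}\Big(1+\frac{\Lambda}{\varepsilon^2\sqrt L}\Big),\ \Lambda T_{\rm meet}\Big(1+\frac1{\varepsilon^2\sqrt L}\Big)\Big\}\Big). \tag{6}$$

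*The implied constants are absolute.*

**Remark.** We have $\Lambda/\sqrt L\le\ln(N/(\delta L))+1$ and $\ln(N/(\delta L))\ge\ln2$. Thus (6) is at most a constant times (1) for all parameters.

To prove the theorem, we define an event $E$ on which all outputs are correct. Fix $i\in\mathcal L$ and a stage $a$, and let $\mathcal F$ be the list of $i$ at the start of that stage. Put

$$\mathcal D=\{\mathcal L\setminus S:S\in\mathcal F\}\setminus\{\emptyset\},\qquad x(D)=\min\{m,|D|\}.$$

By (4), at most $N^{\min\{m,d\}}$ members of $\mathcal D$ have size $d$. Since $N\le e^\Lambda$, for $c\ge2$ we obtain

$$\sum_{D\in\mathcal D}e^{-c\Lambda x(D)}\le e^{-(c-2)\Lambda}. \tag{7}$$

Let $\eta(D)$ be the number of observations that enter $W(\mathcal L\setminus D,\mathcal L)$. It depends only on the legitimate trajectories. Call $D$ *exposed* if $\eta(D)\ge16\Lambda x(D)/\varepsilon^2$.

Let $E$ be the event that the following properties hold for every $i\in\mathcal L$ and every stage:

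1. There is an anchor $A\subseteq\mathcal L$ such that every $D\in\mathcal D$ disjoint from $A$ is exposed.
2. Every exposed $D\in\mathcal D$ satisfies $W(\mathcal L\setminus D,\mathcal L)\ge\Lambda x(D)/\varepsilon$.
3. No member of $\mathcal F$ refutes $\mathcal L$.

**Lemma 1.** *On $E$, every legitimate robot outputs the indicator vector of $\mathcal L$.*

*Proof.* The initial list contains $\mathcal L$. Suppose the list contains $\mathcal L$ at the start of a stage. By Property 3, $\mathcal L$ survives.

Take $A$ from Property 1. Let $S\in\mathcal F$ satisfy $S\supseteq A$, $|S|\le L$ and $S\ne\mathcal L$. Then $D=\mathcal L\setminus S$ is nonempty and disjoint from $A$, so it is exposed. Since $W(S,\mathcal L)=W(\mathcal L\setminus D,\mathcal L)$, Property 2 shows that $\mathcal L$ refutes $S$.

Thus $\mathcal L$ is the unique smallest survivor containing $A$, and it enters the next list. By induction, the final list is $\{\mathcal L\}$. ∎

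The next lemma supplies the meetings needed for Property 1. Set

$$t=\Big\lceil\frac\lambda L\Big(T_{\rm hit}+\frac n{\varepsilon^2}\Big)\Big\rceil,\qquad J=\lceil10^6\Lambda\rceil,\qquad\tau=J(2T_{\rm mix}+t). \tag{8}$$

**Lemma 2.** *With (8), one can attach random data to each round of a stage, independent across rounds and independent of the history before the stage. The data of a round determine:*

- *numbers $\nu(u,y)\ge0$, each at most the number of meetings of the legitimate robots $u,y$ in that round;*
- *for each nonempty $X\subseteq\mathcal L$, an event "$X$ is spread", of probability at least $1-e^{-64\Lambda|X|}$.*

*Write $\nu(X,Y)=\sum_{u\in X,y\in Y}\nu(u,y)$ and $q=\min\{1,\lambda|X|/L\}$. For every fixed $Y\subseteq\mathcal L\setminus X$,*

$$\mathbb P\big[X\text{ is spread and }\nu(X,Y)<64\Lambda q|Y|/\varepsilon^2\big]\le e^{-64\Lambda q|Y|}. \tag{9}$$

*Proof.* Divide the round into $J$ blocks. Its data are the variables $\omega_{u,k}$ of Lemma 4, one for each legitimate robot $u$ and block $k$. Let $\omega$ be a further independent copy.

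Apply Lemma 5 with $U=\{v:\pi(v)\ge1/(2n)\}$, which has $\pi(U)\ge1/2$. Put $\Gamma=t+T_{\rm hit}$, $p=t/\Gamma$ and $K=\min\{Z/\Gamma,1\}$. Set $K$ and $\ell$ to zero on blank arguments. The kernel $K$ is symmetric, and for every fixed $\chi$,

$$\frac{\ell(\chi)}{8\Gamma}\le\mathbb E\,K(\chi,\omega)\le\frac p4,\qquad\mathbb E\,\ell(\omega)\ge\frac t8. \tag{10}$$

Each meeting contributes at most $2n$ to $Z$. We may therefore define

$$\nu(u,y)=\frac\Gamma{2n}\sum_kK(\omega_{u,k},\omega_{y,k}).$$

Let $s=|X|$ and $\kappa=1+4sp$. Define

$$F_k(\omega)=\sum_{u\in X}K(\omega_{u,k},\omega),\qquad\Phi_k=\mathbb E_\omega\min\{F_k(\omega),\kappa\}.$$

Build $\Phi_k$ by adding the robots of $X$ one at a time. By (10), each increment lies in $[0,p/4]$. The current partial sum $F$ has $\mathbb E_\omega F\le sp/4$, so $\mathbb P_\omega[F>\kappa-1]\le1/16$. Where $F\le\kappa-1$, the next term is not truncated. By symmetry and (10), the conditional mean of the next increment is at least

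$$\frac1{8\Gamma}\,\mathbb E_\omega\big[\ell(\omega)\mathbf 1\{F(\omega)\le\kappa-1\}\big]\ge\frac1{8\Gamma}\Big(\frac t8-\frac t{16}\Big)=\frac p{128}.$$

Call $X$ spread if $\sum_k\Phi_k\ge Jsp/256$. Lemma 3, applied to the $Js$ increments divided by $p/4$, bounds the failure probability by $e^{-Js/256}\le e^{-64\Lambda s}$.

Now condition on the data of $X$, and suppose that $X$ is spread. The sum

$$G=\frac1\kappa\sum_k\sum_{y\in Y}\min\{F_k(\omega_{y,k}),\kappa\}$$

has independent terms in $[0,1]$ and mean at least $\mu=Jsp|Y|/(256\kappa)$. By (8), $p\ge\frac12\min\{1,\lambda/L\}$. Hence $sp\ge q/2$ and $sp/\kappa\ge q/6$.

By Lemma 3, $G\ge\mu/2$ except with probability at most $e^{-Jq|Y|/12288}\le e^{-64\Lambda q|Y|}$. When $G\ge\mu/2$,

$$\nu(X,Y)\ge\frac{\Gamma\kappa G}{2n}\ge\frac{Jst|Y|}{1024\,n}\ge\frac{Jq|Y|}{1024\,\varepsilon^2}\ge\frac{64\Lambda q|Y|}{\varepsilon^2}.\qquad∎$$

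**Proposition 1.** *With the round length (8), $\mathbb P[E]\ge1-\delta/N$. For $h=1$, the same holds with a round length of order (6).*

*Proof.* Fix $i$ and $a$. Condition on the history before the stage, which fixes $\mathcal F$ and $\mathcal D$. We show that each property fails with probability at most $e^{-5\Lambda}$. There are at most $N$ robots and $N$ stages, so the total failure probability is at most $3N^2e^{-5\Lambda}\le e^{-\Lambda}=\delta/N$.

*a) Property 1 with round length (8).* Let $s_b=\min\{\lambda^b,\lceil L/4\rceil\}$, and write $\nu_b$ for the numbers of Lemma 2 in round $b$.

We construct sets $\{i\}=A_0\subseteq A_1\subseteq\cdots$ with $|A_b|=s_b$. To obtain $A_{b+1}$, add to $A_b$ the required number of lowest-indexed robots $y\in\mathcal L\setminus A_b$ with $\nu_b(A_b,\{y\})>0$. The anchor is $A=A_a$.

For each $D\in\mathcal D$ that is disjoint from $A$ and has $|D|<L/4$, continue separately from $A_a$ to $A_h$, now adding only robots outside $D$.

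The round-$b$ report of each member of $A_b$ reaches $i$ along a route inside $A_b$. Hence $\eta(D)\ge\nu_b(A_b,D)$ whenever $A_b\cap D=\emptyset$. Also, $A_b$ is determined by the data of rounds $0,\dots,b-1$. We may therefore condition on those data and apply Lemma 2 to $X=A_b$ in round $b$.

Suppose that the step from $A_b$ to $A_{b+1}$ fails. Then $A_b$ and the robots eligible to be added form a set $B$ of size at most $s_{b+1}-1<L/4$. Let $Y=\mathcal L\setminus(B\cup D)$, reading $D=\emptyset$ if $b<a$. Then

$$\nu_b(A_b,Y)=0,\qquad |Y|>L/2,\qquad q|Y|\ge s_{b+1}/2.$$

There are at most $N^{s_{b+1}}$ choices of $B$, so (9) gives

$$\mathbb P[A_b\text{ is spread and the step fails}]\le e^{-31\Lambda s_{b+1}}. \tag{11}$$

Thus, except with probability $(2h+1)e^{-31\Lambda}$, the sets $A_0,\dots,A_a$ exist and are spread in their respective rounds. This event does not involve $D$. We bound the probability that it holds while a given $D\in\mathcal D$ is disjoint from $A$ and not exposed.

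- **Case $|D|\ge L/4$.** Use (9) in round $a$ with $X=A$ and $Y=D$. If $s_a=\lambda^a$, then $q|D|\ge\min\{|D|,m/4\}$. Otherwise $q\ge1/2$. In both cases $q|D|\ge x(D)/4$, so the probability is at most $e^{-16\Lambda x(D)}$.

- **Case $|D|<L/4$.** For $b>a$ we have $s_b\ge x(D)$. By Lemma 2 and (11), each remaining growth step and each remaining spread event contributes a failure probability of at most $e^{-31\Lambda x(D)}$. Finally, use (9) in round $h$ with $X=A_h$ and $Y=D$. Here $q\ge1/2$, because $\lambda^{h+1}\ge L$ and $\lambda\ge2$. The total probability is at most $(2h+1)e^{-16\Lambda x(D)}$.

By (7), Property 1 fails with probability at most $(2h+1)(e^{-31\Lambda}+e^{-14\Lambda})\le e^{-5\Lambda}$.

*b) Property 1 with $h=1$ and round length of order (6).* Let $r=\lceil256\lambda\Lambda/(L\varepsilon^2)\rceil$. Call a round *dense* if each legitimate robot meets all but at most $L/8$ of the other legitimate robots at least $r$ times.

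Suppose both rounds are dense. Let $B$ consist of $i$ and the legitimate robots it meets in round 0, so $|B|\ge7L/8$. Choose $A\subseteq B$ with $i\in A$ and $|A|=s_a$, and let $D\in\mathcal D$ be disjoint from $A$. Every round-1 observation of $D$ by a member of $B\setminus D$ counts toward $\eta(D)$.

- If $|D|\ge L/4$, each member of $A$ meets at least $L/8$ members of $D$ at least $r$ times. Hence $\eta(D)\ge rs_aL/8$. Since $\lambda s_a\ge x(D)/2$, the set $D$ is exposed.
- If $|D|<L/4$, each member of $D$ meets at least $L/2$ members of $B\setminus D$ at least $r$ times. Hence $\eta(D)\ge r|D|L/2$, and $D$ is exposed.

It remains to make both rounds dense, which we do in two ways.

First, use $2048r$ blocks of $2T_{\rm mix}+\lceil T_{\rm hit}\rceil$ steps per round. Condition on the trajectory of $u\in\mathcal L$. By Lemmas 4 and 5 with $U=\mathcal V$ and $t=\lceil T_{\rm hit}\rceil$, any other legitimate robot meets $u$ in each block with conditional probability at least $1/16$. By Lemma 3, it has fewer than $r$ meetings with $u$ with probability at most $e^{-16r}$. These events are conditionally independent across robots. More than $L/8$ of them occur with probability at most $2^Le^{-2rL}\le e^{-256\Lambda}$. A union bound over $u$ and both rounds shows that $\tau=O(rT_{\rm hit})$ suffices.

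Second, use $\lceil4r+128\Lambda\rceil$ periods of $\lceil2T_{\rm meet}\rceil+1$ steps per round. By Markov's inequality, a given pair meets in each period with conditional probability at least $1/2$. By Lemma 3, it has fewer than $r$ meetings with probability at most $e^{-8\Lambda}$. A union bound over pairs and both rounds shows that $\tau=O((r+\Lambda)T_{\rm meet})$ suffices.

Since $\lambda\le2\sqrt L$, the smaller of these two lengths is bounded by (6).

*c) Property 2.* Condition also on all legitimate trajectories. Then $W(\mathcal L\setminus D,\mathcal L)$ is a sum of $\eta(D)$ independent terms in $[-1/2,1/2]$, each with mean at least $\varepsilon$. If $D$ is exposed, the threshold in Property 2 is at most $\varepsilon\eta(D)/2$. Hoeffding's inequality bounds the failure probability by $e^{-\varepsilon^2\eta(D)/2}\le e^{-8\Lambda x(D)}$. By (7), the total is at most $e^{-6\Lambda}$.

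*d) Property 3.* Keep the same conditioning. Fix $S'\in\mathcal F$ with $S'\ne\mathcal L$ and $|S'|\ge L$, and let $d=|S'\setminus\mathcal L|\ge1$.

The pairs $(u,b)$ in $W(\mathcal L,S')$ are now fixed. Every term is a genuine observation of a malicious robot. The adversary decides whether such an observation occurs before its value is drawn. By Hoeffding's lemma and (2), each one satisfies

$$\mathbb E\,e^{8\varepsilon(\alpha-1/2)}\le e^{-8\varepsilon^2+(8\varepsilon)^2/8}=1.$$

The exponential of $8\varepsilon$ times the running sum is therefore a supermartingale. By Markov's inequality, $S'$ refutes $\mathcal L$ with probability at most $e^{-8\Lambda\min\{m,d\}}$.

Since $|S'\triangle\mathcal L|\le2d$, (4) shows that there are at most $N^{2\min\{m,d\}}$ such sets for each $d$. The total failure probability is at most $Ne^{-6\Lambda}\le e^{-5\Lambda}$. ∎

RCV runs for $(h+1)^2\tau$ steps, and $\lambda\le2L^{1/(h+1)}$. Lemma 1 and Proposition 1 therefore prove Theorem 1.

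### B. Lower Bounds

Consider executions in which each robot either runs the algorithm or stays silent. The *contact graph* joins two robots running the algorithm if they ever meet. An algorithm is an *$h$-hop algorithm* if, in these executions, the output of $i$ is determined by the trajectories, the random coins, and the observations of robots within distance $h$ of $i$. DCV is a 1-hop algorithm, and RCV is an $h$-hop algorithm.

**Theorem 2.** *Let $2\le L<N$, and suppose that an algorithm solves Problem 1 in $T$ steps.*

1. *On a regular graph with $\varepsilon\le1/4$, we have $T\ge n\ln(N/(4\delta))/(32\varepsilon^2L)$.*
2. *On a regular graph, an $h$-hop algorithm with $h\ge1$ has $T\ge n/(7L^{h/(h+1)})$.*
3. *On a torus of side $w\ge3$, we have $T\ge w^2/(72\ln(8L))$.*

*Proof.* Fix a set $C$ of $L-1$ robots, a robot $i\in C$, and distinct $j,j'\notin C$. Compare the scenarios $\mathcal L=C\cup\{j\}$ and $\mathcal L=C\cup\{j'\}$, with Bernoulli$(1/2\pm\varepsilon)$ observations.

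In both scenarios, $j$ and $j'$ walk and run the algorithm. The malicious one simulates the observations it would receive in the other scenario. All remaining malicious robots stand still and stay silent. The scenarios then differ only in the observations of $j$ and $j'$ by $C$, and we couple everything else identically.

The two error probabilities sum to at most $2\delta/N\le1/3$. Hence the two outputs of $i$ agree with probability at most $1/3$.

*Part 1.* Start the $L+1$ walkers independently from $\pi$. The expected number of observations whose laws differ is at most $2LT/n$. Each has relative entropy $2\varepsilon\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le16\varepsilon^2$. By the Bretagnolle–Huber inequality [15], the two errors of any test between laws of relative entropy $H$ sum to at least $e^{-H}/2$. Thus $32\varepsilon^2LT/n\ge\ln(N/(4\delta))$.

*Part 2.* Use the same starting law and put $z=LT/n$. For a fixed simple path of $g$ edges in the contact graph, meetings at prescribed times have probability $n^{-g}$. This follows by integrating out the walkers from one end of the path.

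The outputs agree unless $j$ or $j'$ is within distance $h+1$ of $i$. Therefore

$$\frac23\le\frac2L\sum_{g=1}^{h+1}z^g.$$

This forces both $z\ge2/5$ and $(1+z)^{h+1}\ge L/3$. Consequently $\frac72z\ge(L/3)^{1/(h+1)}\ge\frac12L^{1/(h+1)}$.

*Part 3.* Start $i$ at first coordinate $0$, and the other walkers at first coordinate $\lfloor w/2\rfloor$. For $i$ to meet any of them, some walker must move at least $w/6$ in that coordinate. By the maximal Azuma inequality, this has probability at most $2(L+1)e^{-w^2/(72T)}$. If the claimed bound fails, this is at most $3/8$. The outputs then agree with probability at least $5/8$, a contradiction. ∎

RCV searches an exponentially long list. The last result gives evidence that polynomial computation cannot suffice for arbitrarily many malicious robots. The planted clique conjecture asserts that, for fixed $c>0$, no randomized polynomial-time algorithm finds a clique of size $N^{1/2-c}$ planted in $G(N,1/2)$ with high probability. The proof uses edge cloning, as in [16].

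**Proposition 2.** *Take the complete graph with $n=N$, $L=\lceil N^{1/3}\rceil$, $\varepsilon=(\ln N)^{-3}$ and $\delta=1/2$. Under the planted clique conjecture, no algorithm with computation polynomial in $N$ solves Problem 1 within $n$ steps for all large $N$. In contrast, RCV with $h=1$ takes $n^{5/6}(\log n)^{O(1)}$ steps.*

*Proof.* The last statement is (5). For the first, take a planted clique instance on $\mathcal R$, and let $r=2\lceil\ln^2N\rceil$ and $\gamma=2^{-1/r}$.

Give each pair of vertices $r$ bits. For an edge, all bits are 1. For a non-edge, draw independent Bernoulli$(\gamma)$ bits conditioned on not all being 1. For pairs not contained in the clique, the bits are then independent Bernoulli$(\gamma)$ variables.

Next, keep each 1 independently with probability $1/(1+\gamma)$, and otherwise change it to 0. The resulting bits have mean $1/2+\varepsilon'$ inside the clique and $1/2-\varepsilon'$ elsewhere. Here $\varepsilon'=\Theta(1/r)$, so $\varepsilon'\ge\varepsilon$ for large $N$.

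Simulate all $N$ robots walking and running the algorithm, using these bits as observations. Two walkers at different sites meet in the next step with probability at most $2/n$. Two at the same site stay together with probability at most $1/2$. The number $M$ of meetings of a pair is thus dominated by a sum of $1+\mathrm{Bin}(n,2/n)$ independent geometric variables of mean 2. This gives $\mathbb E(4/3)^M\le2e^2$, so with probability $1-o(1)$ no pair exhausts its bits.

Unless a pair does so, the simulation coincides with a valid execution in which $\mathcal L$ is the clique. Checking the $N$ outputs therefore finds a clique of size $L$ with probability $1-o(1)$. ∎

## V. Comparison on Site Topologies

We evaluate the bounds for $N=2L$, constant $\varepsilon\le1/4$ and constant $\delta$, using standard hitting and mixing estimates [14]. The tilde hides factors polylogarithmic in $N$ and $n$.

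| Site graph | DCV | RCV, $h=1$ | RCV, $h=\lfloor\log_2L\rfloor$ |
|---|---|---|---|
| Complete graph or regular expander | $\Theta(n)$ | $\tilde O(1+n/\sqrt L)$ | $\tilde O(1+n/L)$ |
| Torus of fixed dimension $k\ge3$ | $\Theta(n)$ | $\tilde O(n^{2/k}+n/\sqrt L)$ | $\tilde O(n^{2/k}+n/L)$ |
| Two-dimensional torus | $\tilde\Theta(n)$ | $\tilde O(n)$ | $\tilde O(n)$ |
| Cycle | $\Theta(n^2)$ | $O(n^2)$ | $\tilde O(n^2)$ |

By Theorem 2, the $h=1$ column is optimal among 1-hop algorithms and the last column is optimal among all algorithms, up to the hidden factors. The last column uses messages of quasi-polynomial size.

On the complete graph with $L=n$, the meeting time is $\Theta(n)$. RCV takes $O(\sqrt n\log n)$ steps with $h=1$, and $O(\log^3n)$ steps with $h=\lfloor\log_2L\rfloor$.

In the last two rows, no polynomial gain is possible at constant $\varepsilon$. There is still a gain for weak observations. On the cycle, $\Theta(n^2/\varepsilon^2)$ becomes $\tilde O(n^2+n/(\varepsilon^2\sqrt L))$ already with $h=1$.

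## VI. Conclusion

On rapidly mixing site graphs such as regular expanders, robots in a large team can identify every legitimate member while each meets only a small fraction of them. This holds against any number of malicious robots, without cryptography and with polynomial-size messages. The guarantee concerns time-steps and communication, and we have not optimized its constants. It remains open whether polynomial computation achieves the same speedup when $N=O(L)$, a case that Proposition 2 does not cover.

## Appendix

### A. Auxiliary Claims

The first two claims are standard, and we include their short proofs.

**Lemma 3.** *Let $X_1,X_2,\dots,X_k\in[0,1]$ be adapted to a filtration. Suppose their conditional means, given the past, are at least constants $\mu_1,\dots,\mu_k$ with sum at least $\mu\ge0$. Then $\mathbb P[\sum_jX_j\le\mu/2]\le e^{-\mu/8}$.*

*Proof.* Since $2^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E\,2^{-\sum_jX_j}\le e^{-\mu/2}$. Markov's inequality gives the bound $2^{\mu/2}e^{-\mu/2}\le e^{-\mu/8}$. ∎

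**Lemma 4.** *Divide time into blocks of $2T_{\rm mix}+t$ steps. On an enlarged probability space there are i.i.d. variables $\omega_{u,k}$, independent of the history before the first block, with the following properties. Each is blank with probability $3/4$, and otherwise is a stationary walk with $t$ positions. If $\omega_{u,k}$ is not blank, it equals the last $t$ positions of $u\in\mathcal L$ in block $k$.*

*Proof.* Write $Q=P^{T_{\rm mix}}$. Any two rows of $Q$ are within total variation distance $1/2$. By reversibility and Cauchy–Schwarz,

$$\frac{Q^2(v,w)}{\pi(w)}=\sum_z\frac{Q(v,z)Q(w,z)}{\pi(z)}\ge\Big(\sum_z\min\{Q(v,z),Q(w,z)\}\Big)^2\ge\frac14.$$

Given the past, the law of the last $t$ positions of a block therefore dominates one quarter of the stationary path law. Draw $\omega_{u,k}$ independently of the past. Use it if it is not blank, and otherwise draw those positions from the residual law. Then fill in the earlier positions of the block from their conditional law. ∎

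**Lemma 5.** *For $U\subseteq\mathcal V$ and $\chi,\chi'\in\mathcal V^t$, define*

$$Z(\chi,\chi')=\sum_{s=1}^t\frac{\mathbf 1\{\chi_s=\chi'_s\in U\}}{\pi(\chi_s)},\qquad\ell(\chi)=|\{s:\chi_s\in U\}|.$$

*Let $\Gamma=t+T_{\rm hit}$. If $\chi$ is fixed and $\chi'$ is a stationary walk, then*

$$\ell(\chi)/2\le\mathbb E\min\{Z,\Gamma\}\le\ell(\chi).$$

*Proof.* Stationarity gives $\mathbb EZ=\ell(\chi)$, and hence the upper bound.

Put $p_r(v,w)=P^r(v,w)/\pi(w)$. The walk is lazy and reversible, so $p_r$ is symmetric and positive semidefinite, and $p_r(v,v)\ge1$. In particular, $p_r(v,w)\le\frac12(p_r(v,v)+p_r(w,w))$.

By [14, Proposition 10.26], the sum $\sum_{r\ge0}(p_r(v,v)-1)$ equals the expected hitting time of $v$ from $\pi$. Hence $\sum_{r<t}p_r(v,v)\le\Gamma$. Therefore

$$\mathbb EZ^2=\sum_{s,s':\,\chi_s,\chi_{s'}\in U}p_{|s-s'|}(\chi_s,\chi_{s'})\le\sum_{s:\,\chi_s\in U}\ \sum_{s'=1}^tp_{|s-s'|}(\chi_s,\chi_s)\le2\Gamma\ell(\chi).$$

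The lower bound now follows from $\min\{z,\Gamma\}\ge z-z^2/(4\Gamma)$. ∎
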